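# A monotone polynomial interpolant of optimal order for model-trust region step selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Along McCartin's quadratic interpolant to the optimal trust region curve, the step length increases and the model decreases monotonically. However, the step may obtain an arbitrarily small fraction of the optimal model decrease. Let the model Hessian be positive definite with condition number at most $\kappa$, where $\kappa\ge16$, and let $0<\varepsilon\le1/2$. We construct a polynomial interpolant which has both monotonicity properties, is tangent to the optimal curve at both ends, and obtains the fraction $1-\varepsilon$ of the optimal decrease at every radius. Its degree is $O(\log\kappa\cdot\log(\varepsilon^{-1}\log\kappa))$. In the worst case over all dimensions this order is necessary, even without monotonicity or tangency. For fixed $\kappa$ and $\varepsilon\to0$, the leading constant is also optimal.

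*Keywords:* Model-trust region algorithms; Monotone interpolation; Fast decreasing polynomials

## 1. Introduction

This paper concerns step selection in trust region algorithms with a positive definite quadratic model. As the radius varies, the best step traces a curve from the current point to the Newton point. It is common to replace this curve by a simpler one, such as the double dogleg [4], and to follow the substitute to the trust region boundary.

McCartin [13] proposed a quadratic curve and proved that the step length increases and the model decreases along it. His theorem does not compare the resulting step with the optimal one. He closed by raising the possibility of higher order interpolation, which he noted would need justification.

We determine what higher order interpolation can achieve. Let $\kappa\ge16$ bound the condition number and let $0<\varepsilon\le1/2$. We show that a polynomial curve with McCartin's properties can obtain the fraction $1-\varepsilon$ of the optimal decrease at every radius. The worst-case degree required, with no restriction on the number of variables, is of exact order

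$$\log\kappa\,\Big(\log\log\kappa+\log\frac1\varepsilon\Big).$$

For fixed $\kappa$ and $\varepsilon\to0$, monotone polynomial curves of degree $d$ attain the best exponential rate available to any curves in $d$-dimensional subspaces. For fixed $\varepsilon$ and $\kappa\to\infty$, polynomial curves require a factor $\log\log\kappa$ which rational curves do not.

We first review trust region paths and earlier work. We then present the interpolant, prove its properties, and compare it with the quadratic curve on an example. Finally, we prove the lower bounds and give a version which needs no linear solve beyond the Newton step.

## 2. Model-trust region paths

Let $g\ne0$ be the gradient at the current point $x_c\in\mathbb R^n$, and let the model Hessian $H$ be symmetric and positive definite. Unmarked norms are Euclidean, $\|v\|_A^2:=v^TAv$, and logarithms are natural. The letter $C$ denotes absolute constants, not always the same.

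The model decrease produced by a step $v$, and the optimal decrease at radius $\delta$, are

$$\psi(v):=-g^Tv-\tfrac12v^THv,\qquad \psi_*(\delta):=\max_{\|v\|\le\delta}\psi(v).$$

The maximizers lie on the *optimal curve* [4]

$$s(\mu):=-(H+\mu I)^{-1}g,\qquad 0\le\mu\le\infty,$$

which joins $s(\infty)=0$ to the Newton step $s_N:=s(0)$.

A *path* is a continuous map $\sigma:[0,1]\to\mathbb R^n$ with $\sigma(0)=0$ and $\sigma(1)=s_N$. For $0<\varepsilon<1$, we call it *$\varepsilon$-accurate* if

$$\psi(\sigma(t))\ge(1-\varepsilon)\,\psi_*(\|\sigma(t)\|),\qquad 0\le t\le1. \tag{1}$$

The result to be improved is the following.

**Theorem 1** (McCartin [13, Theorems 2 and 5]). *The path*

$$\sigma(t)=t^2s_N-t(1-t)\beta g,\qquad \beta:=\sqrt{2g^TH^{-1}g/g^THg}, \tag{2}$$

*is tangent to the optimal curve at $t=0$ and consists of descent directions for $t>0$. Along it, $\|\sigma\|$ and $\psi(\sigma)$ increase monotonically.*

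Quadratic curves of the same shape have recently been used in curve searches [5]. The accuracy guarantees that we know of concern other kinds of path. The truncated conjugate gradient polygon is monotone [16] and obtains half of the optimal decrease [17], but it may have $n$ legs. Exact minimization over a Krylov subspace [7] or an extended Krylov subspace [1] gives a rational curve, whose accuracy improves with the dimension. For rational Krylov subspaces with well-chosen poles, the convergence rate is governed by Zolotarev numbers [3,12]. We shall attain that rate with a monotone polynomial curve.

Accuracy will be verified by means of:

**Lemma 1.** *Let $0\le\mu<\infty$ and $s=s(\mu)$. For every $v$,*

$$\psi(v)=\tfrac12\|s\|_{H+\mu I}^2+\tfrac12\mu\|v\|^2-\tfrac12\|v-s\|_{H+\mu I}^2. \tag{3}$$

*If $\|v-s\|^2_{H+\mu I}\le\varepsilon\|s\|^2_{H+\mu I}$ with $\varepsilon<1$, then $\psi(v)\ge(1-\varepsilon)\psi_*(\|v\|)$.*

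**Proof.** Expanding the last square gives Eq. (3). Let $U$ be the sum of the first two terms on its right side. Then $\psi_*(\|v\|)\le U$ by Eq. (3), while the hypothesis gives $\psi(v)\ge(1-\varepsilon)U$. □

## 3. The polynomial interpolant

From now on, $\kappa\ge16$ is a bound for the condition number of $H$, and $L:=\log\kappa$. After multiplying the model by a positive constant, we may assume that the spectrum of $H$ lies in $[1,\kappa]$.

Let $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ be the Jacobi functions of modulus $k:=\sqrt{1-1/\kappa}$, with quarter periods $K$ and $K'$. The identities used below may be found in [14, Chapter 22]. Define

$$h:=\pi K'/K.$$

The standard bounds for the Grötzsch modulus [2, Chapter 5] give

$$\log\kappa<\pi^2/h<\log(16\kappa). \tag{4}$$

In particular, $h<4$. Since $K'<2$, we also have $K<2L$.

We parametrize the optimal curve by

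$$t=\sin^2\frac\theta2,\qquad z(t):=\operatorname{sn}^2\frac{K\theta}{\pi},\qquad \mu(t):=\kappa\,\frac{1-z(t)}{z(t)}. \tag{5}$$

Elliptic changes of variable of this kind were used for the quadrature of matrix functions by Hale, Higham and Trefethen [8]. As $t$ increases from $0$ to $1$, $\mu(t)$ decreases from $\infty$ to $0$.

Write $s_N=\sum_ir_iv_i$, where the $v_i$ are orthonormal and $Hv_i=\lambda_iv_i$. Then

$$s(\mu(t))=\sum_iw_{\lambda_i}(t)\,r_iv_i,\qquad w_\lambda(t):=\frac{\lambda}{\lambda+\mu(t)}=\frac{\lambda z(t)}{\kappa-(\kappa-\lambda)z(t)}.$$

Our interpolant is

$$\sigma(t):=\sum_ip_{\lambda_i}(t)\,r_iv_i, \tag{6}$$

where $p_\lambda$ is a polynomial approximation to $w_\lambda$, to be specified in the next section. The reason for the choice in Eq. (5) is:

**Lemma 2.** *For $1\le\lambda\le\kappa$, the function $w_\lambda$ is holomorphic and injective in the ellipse*

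$$\Omega:=\{\sin^2(\theta/2):|\operatorname{Im}\theta|<h\}.$$

*Moreover, $w_\lambda'>0$ on $[0,1]$, and*

$$w_\lambda(0)=0,\quad w_\lambda(1)=1,\quad w_\lambda'(0)=\lambda z'(0)/\kappa,\quad w_\lambda'(1)=\kappa z'(1)/\lambda. \tag{7}$$

**Proof.** The function $\operatorname{sn}^2u$ is even, $2K$-periodic and holomorphic for $|\operatorname{Im}u|<K'$. Hence $z$ is holomorphic in $\Omega$.

Since $\operatorname{sn}^2$ is elliptic of order two, $\operatorname{sn}^2u=\operatorname{sn}^2v$ exactly when $u\equiv\pm v$ modulo $2K$ and $2iK'$. Thus $z$ is injective in $\Omega$, and it omits the values taken by $\operatorname{sn}^2$ on the line $\operatorname{Im}u=K'$. Because $\operatorname{sn}(u+iK')=1/(k\operatorname{sn}u)$, those values fill $[k^{-2},\infty]$.

Now $w_\lambda$ is a Möbius function of $z$ with pole at $\kappa/(\kappa-\lambda)\in[k^{-2},\infty]$, so it too is holomorphic and injective. Eq. (7) follows by direct calculation. The derivative is real and nonzero on $[0,1]$, and so is positive there. □

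## 4. Mathematical properties

To preserve monotonicity we approximate $w_\lambda'$ with small *relative* error. This derivative may vary by a power of $\kappa$ over $[0,1]$, so we localize with a fast decreasing polynomial in the sense of Ivanov and Totik [10]. The product construction below is a periodic form of a classical one; see Ingham [9].

**Lemma 3.** *For $R\ge6$ there is an even real trigonometric polynomial $W$ of degree $M\le CR\log R$ such that $W(0)=1$ and*

$$|W(x+iy)|\le\exp(1+2M|y|-R|x|),\qquad |x|\le\pi,\ y\in\mathbb R.$$

**Proof.** For an integer $\nu\ge1$, the normalized Dirichlet kernel satisfies

$$E_\nu(\zeta):=\frac{\sin((\nu+\frac12)\zeta)}{(2\nu+1)\sin(\zeta/2)},\qquad |E_\nu(x+iy)|\le e^{2\nu|y|}\min\Big\{1,\frac{\pi}{2\nu|x|}\Big\}.$$

The first bound follows from its Fourier expansion, and the second from $|\sin((x+iy)/2)|\ge|x|/\pi$.

Put $\nu_j:=\lceil5R/j\rceil$ for $1\le j\le\pi R$, and let $W:=\prod_jE_{\nu_j}$. Its degree is $M=\sum_j\nu_j\le CR\log R$. For each of the $\lfloor R|x|\rfloor$ indices $j\le R|x|$, the minimum above is at most $\pi/10<1/e$. □

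**Lemma 4.** *For $1\le\lambda\le\kappa$ and $0<\eta<1$, there is a real polynomial $p_\lambda$ with*

$$\deg p_\lambda\le\frac1h\log\frac1\eta+CL\log\Big(L\log\frac e\eta\Big)$$

*which has the same values and first derivatives as $w_\lambda$ at $0$ and $1$, and which satisfies*

$$|p_\lambda'-w_\lambda'|\le\eta\,w_\lambda'\quad\text{on }[0,1]. \tag{8}$$

**Proof.** Write $w=w_\lambda$ and $R:=24/h$, so that $6\le R\le5L$. The function $F(\theta):=w'(\sin^2(\theta/2))$ is even, $2\pi$-periodic, holomorphic and zero-free for $|\operatorname{Im}\theta|<h$. It is positive on the real axis.

(i) *Growth of $F$.* Bieberbach's inequality [6, Chapter 2], applied in the largest disc about $t$ contained in $\Omega$, states that

$$|w''(t)/w'(t)|\le4/\operatorname{dist}(t,\partial\Omega).$$

Let $t(\theta)=\sin^2(\theta/2)$ and $y=\operatorname{Im}\theta$. Every boundary point of $\Omega$ is $t(\zeta)$ with $\operatorname{Im}\zeta=h$, and

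$$\left|\frac{t'(\theta)}{t(\theta)-t(\zeta)}\right|=\frac12\left|\cot\frac{\theta+\zeta}2+\cot\frac{\theta-\zeta}2\right|\le\coth\frac{h-|y|}2\le\frac6{h-|y|}.$$

Thus $|F'/F|\le24/(h-|y|)$. Integrating first along the real axis and then vertically, we obtain for real $\theta,x$ and $|y|<h$

$$|F(\theta+x+iy)|\le F(\theta)\,e^{R|x|}\Big(\frac h{h-|y|}\Big)^{24}. \tag{9}$$

(ii) *Relative approximation.* Let $N\ge2/h$ be an integer, and take $W$ from Lemma 3. Define

$$T(\theta):=\frac1{2\pi}\int_{-\pi}^{\pi}F(\theta+x)\,W(x)\sum_{|\nu|\le N}e^{-i\nu x}\,dx.$$

This is an even real trigonometric polynomial of degree at most $M+N$. Hence $T(\theta)=P(\sin^2(\theta/2))$ with $\deg P\le M+N$.

Fix a real $\theta$, and let $c_\nu$ be the Fourier coefficients of $x\mapsto F(\theta+x)W(x)$. Then $F(\theta)=\sum_\nu c_\nu$ and $T(\theta)=\sum_{|\nu|\le N}c_\nu$. Move the contour for $c_\nu$ to height $\pm y$, where $y:=h-1/N\ge h/2$. The factors $e^{\pm R|x|}$ in Eq. (9) and Lemma 3 cancel, leaving

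$$|c_\nu|\le F(\theta)\,(Nh)^{24}e^{1+2Mh}e^{-|\nu|y}.$$

Since $\sum_{|\nu|>N}e^{-|\nu|y}\le2e^{-Ny}/y$, it follows that

$$|P-w'|\le\xi w'\ \text{ on }[0,1],\qquad \xi:=\frac{4e^2}h(Nh)^{24}e^{(2M-N)h}.$$

(iii) *End conditions.* Suppose that $\xi\le1/6$. Let $Q$ be $P$ multiplied by the affine function which makes $Q=w'$ at $0$ and $1$. On $[0,1]$ that function lies between $1/(1+\xi)$ and $1/(1-\xi)$, so $|Q-w'|\le3\xi w'$. Set

$$p_\lambda(t):=\int_0^t\big(1+\gamma\tau(1-\tau)\big)Q(\tau)\,d\tau,$$

with $\gamma$ chosen so that $p_\lambda(1)=1$. All four end conditions now hold, and $\deg p_\lambda\le M+N+4$. Moreover, $|\gamma|\le6\xi/J$, where

$$J:=\int_0^1t(1-t)w'(t)\,dt=\frac18\int_0^\pi F(\theta)\sin^3\theta\,d\theta.$$

By the mean value theorem, $F(\theta_0)=1$ for some $\theta_0\in[0,\pi]$. There is a subinterval of $[1/R,\pi-1/R]$ of length $1/R$ lying within distance $2/R$ of $\theta_0$. On it, $F\ge e^{-2}$ by Eq. (9), and $\sin\theta\ge2/(\pi R)$. Therefore $1/J\le CR^4$, and

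$$|p_\lambda'-w'|\le CR^4\xi\,w'.$$

(iv) *Choice of $N$.* Put $X:=\log(R\log(e/\eta))>1$ and $N:=\lceil(\log(1/\eta)+C_1X)/h\rceil$. Then $Nh\le(C_1+5)e^X$, $Mh\le CX$ and $R\le e^X$. The relative error in (iii) is thus at most

$$\eta\,(C_1+5)^{24}e^{(C-C_1)X},$$

where $C$ does not depend on $C_1$. A sufficiently large absolute constant $C_1$ makes this at most $\eta$, and also ensures that $Nh\ge2$ and $\xi\le1/6$. The number $M+N+4$ then obeys the stated bound. □

We can now prove the main result.

**Theorem 2.** *Let $H$ be positive definite with condition number at most $\kappa$, where $\kappa\ge16$, and let $0<\varepsilon<1$. Define $\sigma$ by Eq. (6) and Lemma 4, with $\eta=\sqrt\varepsilon$. Then $\sigma$ is a polynomial path of degree at most*

$$\frac1{2h}\log\frac1\varepsilon+CL\log\Big(L\log\frac e\varepsilon\Big), \tag{10}$$

*with the following properties.*

(i) *The step length $\|\sigma(t)\|$ is strictly increasing on $[0,1]$.*

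(ii) *The model value and the norm $\|g+H\sigma(t)\|$ of the model gradient are strictly decreasing on $[0,1]$.*

(iii) *The path is tangent to the optimal curve at both ends, and $\sigma(t)$ is a descent direction for $0<t\le1$.*

(iv) *For $0<t\le1$, the relative error of $\sigma(t)$ as an approximation to $s(\mu(t))$ is at most $\sqrt\varepsilon$, both in $\|\cdot\|$ and in $\|\cdot\|_{H+\mu(t)I}$.*

(v) *The path is $\varepsilon$-accurate.*

**Proof.** Abbreviate $p_i=p_{\lambda_i}$. By Eq. (8), $p_i'>0$, so $p_i$ increases strictly from $0$ to $1$. Parts (i) and (ii) follow from

$$\|\sigma\|^2=\sum_ir_i^2p_i^2,\qquad \psi(s_N)-\psi(\sigma)=\tfrac12\sum_i\lambda_ir_i^2(1-p_i)^2,\qquad \|g+H\sigma\|^2=\sum_i\lambda_i^2r_i^2(1-p_i)^2.$$

By Eq. (7), $\sigma'(0)$ is a positive multiple of $-g$, and $\sigma'(1)$ is a positive multiple of $H^{-1}s_N$. These are the end tangents of the optimal curve. Also, $g^T\sigma=-\sum_i\lambda_ir_i^2p_i<0$ for $t>0$, which proves (iii).

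Integrating Eq. (8) gives $|p_i-w_{\lambda_i}|\le\sqrt\varepsilon\,w_{\lambda_i}$. Both norms in (iv) are diagonal in the basis $v_i$, so (iv) follows. Lemma 1 then gives (v). □

Thus, for each $\delta<\|s_N\|$, the path meets the trust region boundary exactly once. That point is the best feasible point on the path, and it obtains at least $(1-\varepsilon)\psi_*(\delta)$. The same path serves when the radius is changed.

## 5. A two-variable example

The quadratic curve has no guarantee like Theorem 2(v). Take

$$H=\begin{bmatrix}\kappa&0\\0&1\end{bmatrix},\qquad g=-\begin{bmatrix}1\\1\end{bmatrix}.$$

In Eq. (2) we have $\beta=\sqrt{2/\kappa}$, and

$$\psi(\sigma(t))=(1+\kappa^{-1})\big(2t^3-\tfrac32t^4\big)+2\beta t(1-t)(1-t^2)\le4t^3+2\beta t.$$

The second component of $\sigma(t)$ is at least $t^2$. Comparison with the step $[0,t^2]^T$ therefore gives $\psi_*(\|\sigma(t)\|)\ge t^2/2$. At $t=\kappa^{-1/4}$, the quadratic curve obtains at most the fraction $14\kappa^{-1/4}$ of the optimal decrease.

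## 6. Optimality of the degree

Let $D(\kappa,\varepsilon)$ be the least $d$ such that every positive definite problem with condition number at most $\kappa$, in any dimension, has an $\varepsilon$-accurate polynomial path of degree at most $d$. The coefficients may depend on $H$ and $g$ in any way. Neither monotonicity nor tangency is required.

A polynomial path of degree $d$ lies in a subspace of dimension at most $d$. Our first bound uses only this fact. It expresses the familiar Zolotarev rate for Cauchy matrices [3] in terms of Eq. (1).

**Theorem 3.** *For $\kappa\ge16$ and $d\ge1$, there is a problem in $d+1$ variables, with spectrum in $[1,\kappa]$, for which an $\varepsilon$-accurate path can lie in a $d$-dimensional subspace only if*

$$\varepsilon\ge K^{-2}e^{-2dh}.$$

**Proof.** Put $n=d+1$. For $1\le i\le n$, let $\theta_i:=(2i-1)\pi/(2n)$ and $a_i:=K\theta_i/\pi$. Take $H$ diagonal, with

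$$\lambda_j:=\kappa\operatorname{dn}^2a_j,\qquad g_j:=-\sqrt{\lambda_j},$$

and let $\mu_i:=\kappa\operatorname{cn}^2a_i/\operatorname{sn}^2a_i$ and $s_i:=s(\mu_i)$. By continuity, the path contains a point $\sigma_i$ with $\|\sigma_i\|=\|s_i\|$. Eqs. (1) and (3) give

$$(1+\mu_i)\|\sigma_i-s_i\|^2\le2\varepsilon\psi(s_i)\le2\varepsilon\sum_j\frac{\lambda_j}{\lambda_j+\mu_i}\le2\varepsilon n\operatorname{sn}^2a_i.$$

Since $1+\mu_i=\kappa\operatorname{dn}^2a_i/\operatorname{sn}^2a_i$, this says that

$$\|\omega_i(\sigma_i-s_i)\|^2\le2\varepsilon n,\qquad \omega_i:=\sqrt\kappa\,\operatorname{dn}a_i/\operatorname{sn}^2a_i.$$

The matrix with rows $\omega_i\sigma_i^T$ is singular. Hence the matrix $G$ with rows $\omega_is_i^T$ has least singular value at most $n\sqrt{2\varepsilon}$.

On the other hand, the addition formula and the Fourier series of $\operatorname{dn}$ give

$$G_{ij}=\frac{\operatorname{dn}a_i\operatorname{dn}a_j}{1-k^2\operatorname{sn}^2a_i\operatorname{sn}^2a_j}=\frac{\operatorname{dn}(a_i+a_j)+\operatorname{dn}(a_i-a_j)}2=\frac\pi{2K}\sum_{\nu\in\mathbb Z}\frac{\cos\nu\theta_i\,\cos\nu\theta_j}{\cosh\nu h}.$$

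Each term is a positive semidefinite matrix, and $\sum_{|\nu|\le d}\cos\nu\theta_i\cos\nu\theta_j=n\delta_{ij}$. The least eigenvalue of $G$ is therefore at least $\pi ne^{-dh}/(2K)$. Comparing the two bounds, and using $\pi^2>8$, proves the theorem. □

Theorem 3 gives no useful information when $\varepsilon$ is fixed and $\kappa$ is large. In that case the obstruction is that a polynomial component which has been growing exponentially cannot level off quickly. We measure this by a logarithmic integral, as is usual for fast decreasing polynomials [10].

**Lemma 5.** *Let $T\not\equiv0$ be a trigonometric polynomial of degree at most $d$, and let $V$ be a random variable with density $1/(\pi(1+v^2))$. For $x,y>0$,*

$$\log|T(x)|\le dy+\mathbb E\log|T(x+yV)|.$$

*If $T(0)=0$, the inequality remains true with $\log(x/y)$ added to its right side.*

**Proof.** On the real axis, $|T(\theta)|$ is a constant times a product of at most $2d$ factors $|e^{i\theta}-\zeta|$. By reflection in the unit circle, we may take every $|\zeta|\ge1$. With $r=e^{-y}$, Poisson's formula gives

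$$\mathbb E\log|e^{i(x+yV)}-\zeta|=\log|re^{ix}-\zeta|.$$

Also,

$$|re^{ix}-\zeta|^2-r|e^{ix}-\zeta|^2=(1-r)(|\zeta|^2-r)\ge0.$$

Hence $\log|e^{ix}-\zeta|\le y/2+\log|re^{ix}-\zeta|$, and we sum over the factors.

If $T(0)=0$, one factor has $\zeta=1$. For that factor, use instead $|e^{ix}-1|\le x$ and $|re^{ix}-1|\ge1-r\ge ye^{-y/2}$. □

**Theorem 4.** *For every fixed $0<\varepsilon<1$,*

$$\liminf_{\kappa\to\infty}\frac{D(\kappa,\varepsilon)}{\log\kappa\,\log\log\kappa}\ge\frac1{2\pi^2}.$$

**Proof.** Fix $1<\alpha\le2$, and put

$$\rho:=1-\varepsilon,\qquad A:=1+\frac8\rho,\qquad C_\alpha:=2+\frac4{\alpha-1},\qquad B:=\frac{12eA^{C_\alpha}}\rho.$$

A constant $\Delta\ge4\log A$, depending only on $\rho$ and $\alpha$, will be chosen in (v). Let $\kappa$ be large and $n:=\lfloor L/\Delta\rfloor$. Take $H$ diagonal and $g=-Hs_N$, where

$$\lambda_j:=e^{-j\Delta},\qquad (s_N)_j=r_j:=A^je^{j\Delta/2},\qquad 1\le j\le n.$$

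The condition number is at most $\kappa$. Let $\sigma$ be an $\varepsilon$-accurate polynomial path of degree $d$, and write its components as $r_jp_j(t)$.

(i) *Bounds for the components.* A step with components $r_lu_l$ produces the decrease $\sum_lA^{2l}(u_l-u_l^2/2)$. Each term is at most $A^{2l}/2$. If the step has length at most $r_i$, then a term with $l>i$ is also at most $A^{2l}r_i/r_l\le A^{2i}A^{-(l-i)}$. In that case, the terms with $l\ne i$ sum to at most $2A^{2i}/(A-1)=\rho A^{2i}/4$. The step with $u_i=1$ and all other components zero produces $A^{2i}/2$, so

$$A^{2i}/2\le\psi_*(r_i)\le A^{2i}.$$

Let $t_i=\sin^2(\theta_i/2)$ be the first time at which $\|\sigma\|=r_i$, where $0<\theta_1<\dots<\theta_n\le\pi$. Accuracy at $t_j$ implies that

$$p_j(t_j)\ge\rho/2-\rho/4=\rho/4. \tag{11}$$

Accuracy also gives $\psi(\sigma)\ge0$, so that $\|\sigma\|_H^2=8\psi(\sigma/2)-4\psi(\sigma)\le8\psi(\sigma/2)$. This is at most $8A^{2i}$ on $[0,t_i]$, and at most $8\psi(s_N)\le8A^{2n}$ on $[0,1]$. Thus $|p_j|\le3A^{i-j}$ on $[0,t_i]$, and $|p_j|\le3A^{n-j}$ on $[0,1]$. For $i<j$ we also have $|p_j|\le r_i/r_j\le e^{-(j-i)\Delta/2}$ on $[0,t_i]$.

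Put $T_j(\theta):=p_j(\sin^2(\theta/2))$. These bounds show that, for all real $\theta$,

$$\log|T_j(\theta)|\le\log3+\#\{i\ge j:|\theta|>\theta_i\}\log A-\#\{i<j:|\theta|\le\theta_i\}\frac\Delta2. \tag{12}$$

(ii) *Choice of a component.* The times $\theta_i$ are unknown, so we compare them with a fixed sequence. Let $\Phi_1:=1/B$ and $\Phi_i:=i^\alpha$ for $i\ge2$. Choose $j$ to minimize $\theta_j/\Phi_j$, and call the minimum $c$. Then $c\le\pi n^{-\alpha}$ and $\theta_i\ge c\Phi_i$, with equality at $i=j$. Replacing every $\theta_i$ by $c\Phi_i$ can only increase the right side of Eq. (12).

Apply Lemma 5 to $T_j$ with $x=c\Phi_j$ and $y=cY$, where $Y:=\alpha j^{\alpha-1}$. By Eq. (11),

$$dcY\ge\frac\Delta2S_--S_+\log A-\log\frac{12}\rho, \tag{13}$$

where

$$S_+:=\sum_{i\ge j}\mathbb P(|\Phi_j+YV|>\Phi_i),\qquad S_-:=\sum_{i<j}\mathbb P(|\Phi_j+YV|\le\Phi_i).$$

(iii) *The two sums.* We have $\mathbb P(|V|>a)\le1/a$. For $i>j$, convexity gives $\Phi_i-\Phi_j\ge Y(i-j)$. For $i>2j$, we also have $\Phi_i-\Phi_j\ge i^\alpha/2$. Hence

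$$S_+\le1+\sum_{\nu=1}^j\frac1\nu+2Y\sum_{i>2j}i^{-\alpha}\le\log j+C_\alpha. \tag{14}$$

Next let $j\ge4$ and $1\le\nu\le j/2$. If $-j/2\le V\le-\nu$, then $0\le\Phi_j+YV\le\Phi_{j-\nu}$, again by convexity. Therefore

$$S_-\ge\frac1\pi\sum_{1\le\nu\le j/2}\Big(\arctan\frac1\nu-\arctan\frac2j\Big)\ge\frac{\log j}\pi-1. \tag{15}$$

For every $j\ge2$, the sum $S_-$ is positive and depends only on $j$, $\alpha$ and $B$. Consequently there is $b=b(\alpha,\rho)>0$ such that $S_-\ge b(1+\log j)$ for all $j\ge2$.

(iv) *The case $j=1$.* Here $T_1(0)=0$ and $x/y\le1/B$. By the last assertion of Lemma 5, we may add $\log B$ to the right side of Eq. (13). Eq. (14) and the definition of $B$ then give $dc\alpha\ge1$. Thus $d\ge n^\alpha/(2\pi)$, which exceeds $L\log L$ for large $\kappa$.

(v) *The case $j\ge2$.* By (iii), we can fix $\Delta$ so large, independently of $j$ and $n$, that

$$S_+\log A+\log\frac{12}\rho\le\Big(1-\frac1\alpha\Big)\frac\Delta2S_-.$$

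Eq. (13) then yields

$$d\ge\frac{n\Delta}{2\pi\alpha^2}\Big(\frac nj\Big)^{\alpha-1}S_-.$$

If $j\ge n^{1/\alpha}$, Eq. (15) gives $S_-\ge(\log n)/(\pi\alpha)-1$. If $j<n^{1/\alpha}$, then $(n/j)^{\alpha-1}S_-\ge b\,n^{(\alpha-1)^2/\alpha}$, which is larger still for large $n$.

Since $n\Delta\sim L$ and $\log n\sim\log L$, every case gives

$$d\ge(1-o(1))\frac{L\log L}{2\pi^2\alpha^3}.$$

Letting $\alpha$ decrease to $1$ completes the proof. □

The upper and lower bounds combine as follows.

**Theorem 5** (Optimal degree). *Uniformly for $\kappa\ge16$ and $0<\varepsilon\le1/2$,*

$$C^{-1}L\log\frac L\varepsilon\le D(\kappa,\varepsilon)\le CL\log\frac L\varepsilon, \tag{16}$$

$$\Big|D(\kappa,\varepsilon)-\frac1{2h}\log\frac1\varepsilon\Big|\le CL\log\Big(L\log\frac e\varepsilon\Big). \tag{17}$$

*In particular, $D(\kappa,\varepsilon)\sim\frac{K}{2\pi K'}\log\frac1\varepsilon$ for fixed $\kappa$ as $\varepsilon\to0$. The same statements hold if the paths are also required to satisfy Theorem 2(i)–(iii).*

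**Proof.** Theorem 2 and Eq. (4) give the upper bounds. Theorem 3 and $K<2L$ give

$$D(\kappa,\varepsilon)\ge\frac1{2h}\log\frac1\varepsilon-CL\log L,$$

which completes Eq. (17).

We also have $D(\kappa,\varepsilon)\ge D(\kappa,1/2)\ge C^{-1}L\log L$. This follows from Theorem 4 for large $\kappa$, and from $D\ge1$ for bounded $\kappa$. Together, the two lower bounds show that $L\log L$ and $L\log(1/\varepsilon)$ are each at most $C\,D(\kappa,\varepsilon)$. This proves Eq. (16). □

## 7. Computational cost

Although Eq. (6) is written in an eigenbasis, it is not necessary to diagonalize $H$. We may apply the construction to the model restricted to a subspace and diagonalize only the restricted Hessian. The approximation properties of the two subspaces below are known; see [15] and [11], respectively.

**Theorem 6.** *Let $H$ and $\kappa$ be as in Theorem 2, and let $0<\varepsilon<1/2$. Apply that theorem to the model restricted to a subspace $\mathcal V$ containing $g$ and $s_N$. The resulting path has all the properties listed in Theorem 1 and obeys the degree bound in Eq. (10). It is $2\varepsilon$-accurate for the full model in either of the following cases:*

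(a) *$\mathcal V=\operatorname{span}\{s_N,g,Hg,\dots,H^{q-1}g\}$, with $q\ge\frac14\kappa^{1/2}\log(4/\varepsilon)$.*

(b) *$\mathcal V=\operatorname{span}\{H^jg:-q\le j<q\}$, with $q\ge\frac14\kappa^{1/4}\log(4/\varepsilon)$.*

**Proof.** The restricted model has the same gradient and Newton step, and its spectrum lies in $[1,\kappa]$. This proves the first assertion.

The optimal curve $\hat s(\mu)$ of the restricted model is the $(H+\mu I)$-orthogonal projection of $s(\mu)$ onto $\mathcal V$. We claim that

$$\|\hat s(\mu)-s(\mu)\|_{H+\mu I}\le\sqrt\varepsilon\,\|s(\mu)\|_{H+\mu I}. \tag{18}$$

This is trivial for $\mu=0$, so let $\mu>0$. On a positive interval with endpoint ratio at most $\chi$, a scaled Chebyshev polynomial $r$ of degree $q$ satisfies $r(0)=1$ and $|r|\le2e^{-2q/\sqrt\chi}$.

In case (a), use the variable $x(\lambda)=\lambda+\mu$ and $\chi=\kappa$. In case (b), use

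$$x(\lambda)=\lambda+\frac\kappa\lambda+\mu+\frac\kappa\mu=(\lambda+\mu)\Big(1+\frac\kappa{\lambda\mu}\Big).$$

Its range on $[1,\kappa]$ has endpoint ratio at most $(\sqrt\kappa+1)^2/(4\sqrt\kappa)\le\sqrt\kappa=:\chi$. In both cases, $(I-r(x(H)))s(\mu)\in\mathcal V$ and $\|r(x(H))\|\le\sqrt\varepsilon$, which proves Eq. (18).

By Theorem 2(iv), Eq. (18) and orthogonality,

$$\|\sigma(t)-s(\mu)\|_{H+\mu I}^2\le2\varepsilon\|s(\mu)\|_{H+\mu I}^2\quad\text{at }\mu=\mu(t).$$

Lemma 1 completes the proof. □

Case (a) needs additional products with $H$ but, like the quadratic curve, no linear solve beyond the Newton step. Case (b) reuses a single factorization of $H$.

Restriction also shows that the factor $\log\log\kappa$ is a cost of polynomial parametrization. Fix $\varepsilon$ and put $\eta=\sqrt\varepsilon$. Let $\mathcal V$ be spanned by $g$, $s_N$ and the vectors $s(\mu)$ on a geometric grid of ratio $1+\eta$ covering $[\eta,\kappa/\eta]$. Every $s(\mu)$ is approximated, to relative error $\eta$ in each eigencomponent, by $s_N$, by $-g/\mu$ or by a grid vector. Hence Eq. (18) holds. By Lemma 1, the curve $\hat s$ is $\varepsilon$-accurate, and it is rational of degree at most $\dim\mathcal V=O(\log\kappa)$.

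## 8. Conclusion

For positive definite models, the monotonicity of the quadratic interpolant can be combined with tangency at both ends and any prescribed fraction, less than one, of the optimal decrease. We have found the order of the worst-case degree that this requires, together with its exact leading constant at high accuracy.

For fixed $\varepsilon$ and $\kappa\to\infty$, we have not determined whether the constant $1/(2\pi^2)$ in Theorem 4 is attained. The new curve also costs more to form than the quadratic one. Our analysis assumes exact arithmetic, and its practical performance has not been tested.
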